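# Nearly Root-$T$ Fixed-smoothing Uniform Inference for Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform inference for time-series quantile regression rests on a linearization with a remainder of order $T^{-1/4}$, and on critical values that depend on an unknown long-run covariance kernel. This paper removes both limitations. Under geometric mixing, the quantile regression process and the partial sums of its estimated scores can be coupled jointly with their Gaussian limit, with uniform error $T^{-1/2}$ times a power of $\log T$. The exponent $1/2$ cannot be improved. We also construct Sup-t bands whose limiting coverage does not depend on the covariance kernel when the smoothing parameters are held fixed. One version needs no consistent estimate of a long-run variance or of a density, and its coverage error is nearly $T^{-1/2}$.

## 1 Introduction

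Quantile regression (QR) describes how a predictor moves different parts of the distribution of an outcome. With time-series data the QR scores are often serially correlated. At a single quantile, inference can use the heteroskedasticity and autocorrelation consistent (HAC) estimator of Galvao and Yoon (2024), the fixed-smoothing tests of Hwang and Valdés (2025), or self-normalization (Hoga and Schulz, 2025). Statements about the shape of the quantile effect require inference over a range of quantiles.

Chen, Galvao, Rho, Vogelsang and Yoon (2026), hereafter CGRVY, derive fixed-smoothing limits that hold uniformly over such a range. Their results raise two questions. The first is how accurate the limits are. Their expansion has a remainder of order $T^{-1/4}\log T$ at best, and the exponent $1/4$ is unavoidable in linearizations even of independent sample quantiles (Kiefer, 1967). The second is whether a uniform band can be calibrated by fixed smoothing alone. The limits depend on the long-run covariance across quantiles, so CGRVY simulate critical values from a consistent HAC estimate. This reintroduces the approximation that fixed smoothing was designed to avoid.

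This paper answers both questions. The main theorem shows that the QR process and its estimated partial sums lie within $T^{-1/2}(\log T)^\kappa$ of a copy of their Gaussian limit, uniformly in time and in the quantile level. We then give a feasible Sup-t band whose coverage differs from the nominal level by an amount of the same order.

The difficulty is that the estimator evaluates a discontinuous score at a random argument, and that argument is itself a rough function of the quantile level. A Gaussian approximation of the true scores, however accurate, yields only $T^{-1/4}$ through linearization. We instead treat the whole process as the solution of one high-dimensional fixed-point equation. We deform the random part of that equation into Gaussian noise and show that the law of the solution moves only a short distance.

The paper relates to three strands of the literature. The first concerns Gaussian approximation of quantiles. For independent samples, Csörgő and Révész (1978) obtained the nearly root-$T$ rate using the construction of Komlós, Major and Tusnády (1975). The closest earlier result is Portnoy (2012), who passed the $T^{-1/4}$ barrier for regression quantiles. He assumes independent observations and a bounded fixed design satisfying a Cramér-type condition. His rate is nearly root-$T$ on a grid, and $T^{-a}$ for every $a<1/2$ on the continuum. Under dependence, Lahiri and Sun (2009) prove a Berry–Esseen theorem for one sample quantile, and Li, Lei and Wu (2026) obtain nearly root-$T$ coverage for one quantile by score inversion. Dedecker, Merlevède and Rio (2014) approximate the empirical distribution function of a mixing sequence at a normalized rate close to $T^{-1/6}$. Our theorem covers the regression estimator, a continuum of quantiles and serial dependence together. Regressors may be discrete or unbounded.

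The second strand is heteroskedasticity and autocorrelation robust (HAR) inference with fixed smoothing (Kiefer and Vogelsang, 2005; Müller, 2007). Its accuracy has been studied mainly for smooth, finite-dimensional statistics (Jansson, 2004; Sun, Phillips and Jin, 2008). We give error rates for a nonsmooth, function-valued estimator.

The third strand is simultaneous inference (Koenker and Xiao, 2002; Montiel Olea and Plagborg-Møller, 2019). Zhang and Shao (2025) obtain pivotal tests for functional parameters of a time series by sample splitting. Our bands combine the subsample estimates of Ibragimov and Müller (2010) with the rank argument of Monte Carlo tests (Dwass, 1957) and conformal bands (Diquigiovanni, Fontana and Vantini, 2022). That argument is classical. The new work lies in bounding its error for dependent QR.

Section 2 sets out the model, Section 3 states the coupling theorems, and Section 4 develops the bands. Section 5 concludes. All proofs are in the Appendix.

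## 2 Econometric Model

Let $y_t$ be a scalar outcome and $x_t$ a $p\times1$ vector of regressors. Fix $\epsilon\in(0,1/2)$, and put $\mathcal T=[\epsilon,1-\epsilon]$ and $\mathcal T_0=[\epsilon/2,1-\epsilon/2]$. The conditional quantile function is $Q(\tau|x_t)=x_t'\beta_0(\tau)$ for $\tau\in\mathcal T_0$. Write $F(\cdot|x)$ and $f(\cdot|x)$ for the conditional distribution function and density. The rank $U_t=F(y_t|x_t)$ is uniform and independent of $x_t$.

The estimator $\widehat\beta(\tau)$ is any measurable minimizer of $\sum_{t=1}^T\rho_\tau(y_t-x_t'\beta)$, where $\rho_\tau(u)=u(\tau-\mathbf 1\{u\le0\})$. The true and estimated scores are
$$z_t(\tau)=x_t(\tau-\mathbf 1\{U_t\le\tau\}),\qquad \widehat z_t(\tau)=x_t(\tau-\mathbf 1\{y_t\le x_t'\widehat\beta(\tau)\}).$$
Define
$$\widehat S(r,\tau)=T^{-1/2}\sum_{t\le rT}\widehat z_t(\tau),\qquad D(\tau)=\mathrm E[f(Q(\tau|x_t)|x_t)x_tx_t'],$$
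$$\Lambda(\tau_1,\tau_2)=\sum_{j\in\mathbb Z}\mathrm E[z_0(\tau_1)z_j(\tau_2)'].$$
Let $G(r,\tau)$ be the continuous centered Gaussian process with covariance $(r_1\wedge r_2)\Lambda(\tau_1,\tau_2)$, and let $\widetilde G(r,\tau)=G(r,\tau)-rG(1,\tau)$.

We consider two HAR variance estimators. The Bartlett estimator, with $b\in(0,1]$ fixed, is
$$\widehat\Lambda(\tau)=T^{-1}\sum_{t,s}\Big(1-\frac{|t-s|}{bT}\Big)_+\widehat z_t(\tau)\widehat z_s(\tau)'.$$
The orthonormal series estimator, with $K$ fixed, is
$$\widehat\Lambda(\tau)=K^{-1}\sum_{k=1}^K\Phi_k(\tau)\Phi_k(\tau)',\qquad \Phi_k(\tau)=T^{-1/2}\sum_{t=1}^T\phi_k(t/T)\widehat z_t(\tau).$$
The functions $\phi_k$ are Lipschitz, orthonormal on $[0,1]$, and integrate to zero.

## 3 Uniform Fixed-Smoothing Approximation Theory

**Assumption 1.**

(i) $(y_t,x_t)$ is strictly stationary and $\beta$-mixing, and its coefficients $\beta_{\rm mix}(j)$ decay geometrically.

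(ii) $\mathrm E\exp(c|x_t|)<\infty$ for some $c>0$, and $\mathrm E[x_tx_t']$ is positive definite.

(iii) Uniformly in $x$, the density $f(\cdot|x)$ is bounded, Lipschitz, and bounded away from zero on $[Q(\epsilon/2|x),Q(1-\epsilon/2|x)]$.

**Assumption 2.** Let $F_j(u,v)=\Pr(U_0\le u,U_j\le v\mid x_0,x_j)$. For each $j\ge1$, one of the following holds.

(a) The functions $F_j(u,v)$, $F_j(u,1)$ and $F_j(1,v)$ have three continuous derivatives for $u,v\in\mathcal T_0$, bounded by a constant that does not depend on $(j,x_0,x_j)$.

(b) $U_j$ is independent of $(U_0,x_0,x_j)$.

**Assumption 3.** For some $\lambda>0$, the kernel $\Lambda(\tau_1,\tau_2)-\lambda(\tau_1\wedge\tau_2-\tau_1\tau_2)\,\mathrm{Id}$ is positive semidefinite on $\mathcal T$.

Assumptions 1(ii) and 2(a) strengthen the moment and bivariate density conditions of CGRVY. Assumption 2(b) admits correctly specified quantile autoregressions. Assumption 3 is the process version of a nonsingular long-run variance, and it holds whenever the scores are serially uncorrelated. All three assumptions hold in the Gaussian AR(1) simulation design of CGRVY, where every lag adds a positive semidefinite kernel to $\Lambda$. No Bahadur representation, Markov property or Cramér condition is assumed.

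A quantity is called *negligible* if it is $O(T^{-n})$ for every $n$.

**Theorem 3.1.** *Suppose Assumptions 1–3 hold. There is $\kappa<\infty$ with the following property. For each $T$, the probability space can be enlarged to carry a copy of $G$ such that, outside an event of negligible probability,*
$$\sup_{\tau\in\mathcal T}\big|\sqrt T\{\widehat\beta(\tau)-\beta_0(\tau)\}-D(\tau)^{-1}G(1,\tau)\big|+\sup_{r\in[0,1],\,\tau\in\mathcal T}\big|\widehat S(r,\tau)-\widetilde G(r,\tau)\big|\le\frac{(\log T)^\kappa}{\sqrt T}.$$

**Remark 3.1.** The rate is optimal up to the logarithmic factor. Indeed, $\widehat S(1/(2T),\tau)=0$, while $\widetilde G(1/(2T),\tau)$ has exact order $T^{-1/2}$.

**Remark 3.2.** The theorem does not improve the Bahadur remainder. The process $G$ is coupled to the estimator, and it need not be equally close to the partial sums of the true scores.

The second theorem treats subsample estimates. Fix $q\ge1$ and let $t_\nu=[\nu T/q]$. Let $\widehat\beta_\nu(\tau)$ be the QR estimator computed from the block $t_{\nu-1}<t\le t_\nu$.

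**Theorem 3.2.** *Under Assumptions 1–3, there are $\kappa<\infty$ and, for each $T$, a copy of $G$ such that, outside an event of negligible probability,*
$$\max_{\nu\le q}\sup_{\tau\in\mathcal T}\Big|\sqrt T\{\widehat\beta_\nu(\tau)-\beta_0(\tau)\}-qD(\tau)^{-1}\Big\{G\Big(\frac\nu q,\tau\Big)-G\Big(\frac{\nu-1}q,\tau\Big)\Big\}\Big|\le\frac{(\log T)^\kappa}{\sqrt T}.$$

## 4 HAR Inference in QR

Fix a nonzero $1\times p$ vector $R$. The target is the function $R\beta_0(\tau)$. Put $V(\tau)=RD(\tau)^{-1}G(1,\tau)$. When an estimator $\widehat D$ is used, its accuracy is described by a sequence $\delta_T\ge T^{-1/2}$ with
$$\Pr\Big(\sup_{\tau\in\mathcal T}|\widehat D(\tau)-D(\tau)|>\delta_T\Big)\le\delta_T.\tag{1}$$
The constant $\kappa$ may differ between statements.

### 4.1 Accuracy of the Sup-t Limit

For either variance estimator in Section 2, let $\widehat s(\tau)^2=R\widehat D(\tau)^{-1}\widehat\Lambda(\tau)\widehat D(\tau)^{-1}R'$. Let $s(\tau)$ be its fixed-smoothing limit, obtained by replacing $(\widehat D,\widehat S)$ with $(D,\widetilde G)$.

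**Proposition 4.1.** *Under Assumptions 1–3 and (1), uniformly for $c$ in bounded subsets of $[0,\infty)$,*
$$\Pr\big(\sqrt T|R\{\widehat\beta-\beta_0\}|\le c\,\widehat s\text{ on }\mathcal T\big)=\Pr\big(|V|\le c\,s\text{ on }\mathcal T\big)+O\big(\delta_T(\log T)^\kappa\big).$$

Apart from the estimation of $D$, the Sup-t limit of CGRVY is therefore accurate to nearly $T^{-1/2}$.

### 4.2 Pivotal Uniform Confidence Bands

The limit in Proposition 4.1 depends on $\Lambda$. To remove this dependence, fix integers $K\ge3$ and $L\ge n\ge1$. Construct a center $\check\beta$ and processes $\widehat V_1,\dots,\widehat V_{K+L}$ in one of two ways.

* **Series method.** Set $\check\beta=\widehat\beta$ and $\widehat V_k=R\widehat D^{-1}\Phi_k$.
* **Block method.** Set $q=K+L+1$, $\check\beta=q^{-1}\sum_\nu\widehat\beta_\nu$, and
$$\widehat V_k(\tau)=\frac{\sqrt{2T}}q\sum_{\nu=1}^q\cos\Big(\frac{\pi k(\nu-1/2)}q\Big)R\widehat\beta_\nu(\tau).$$

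**Algorithm 1.**

1. Compute $\widehat s(\tau)=\{K^{-1}\sum_{k=1}^K\widehat V_k(\tau)^2\}^{1/2}$.
2. Let $\widehat c$ be the $n$-th smallest of the $L$ numbers $\sup_{\tau\in\mathcal T}|\widehat V_k(\tau)|/\widehat s(\tau)$, $K<k\le K+L$.
3. Report the band $R\check\beta(\tau)\pm\widehat c\,\widehat s(\tau)/\sqrt T$. If $\inf_\tau\widehat s(\tau)=0$, report the whole line.

**Theorem 4.1.** *Suppose Assumptions 1–3 hold and $K,L,n$ are fixed. For the block method,*
$$\Pr\big(\text{the band contains }R\beta_0(\tau)\text{ for all }\tau\in\mathcal T\big)=\frac n{L+1}+O\Big(\frac{(\log T)^\kappa}{\sqrt T}\Big).$$
*For the series method, under (1), the same holds with error $O(\delta_T(\log T)^\kappa)$.*

For example, $n=L=19$ gives a 95% band. The series method keeps the estimate and standard errors of CGRVY and changes only the critical value. The block method also dispenses with density estimation. A shape restriction, such as constancy or monotonicity, can be rejected when no function satisfying it lies in the band. The null rejection probability is then at most $1-n/(L+1)$ plus the stated error.

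**Remark 4.1.** The condition $K\ge3$ comes from the Brownian roughness of $V$ in $\tau$. At one quantile, $\Pr(s(\tau)\le x)$ has order $x^K$. The bound for $\inf_\tau s(\tau)$ has order $x^{K-2}$, up to logarithms.

## 5 Conclusion

The $T^{-1/4}$ remainder in time-series QR measures the error of linearization. The Gaussian limit itself is accurate to nearly $T^{-1/2}$, and a feasible uniform band attains that accuracy with all smoothing parameters fixed. The results are asymptotic. We have not optimized $\kappa$ or run simulations, and an exact 95% block band needs at least 23 blocks. Polynomial mixing and extreme quantiles remain to be studied.

## Appendix: Proofs of Theorems and Propositions

The proof of the coupling draws on several known devices:

* dyadic coordinates (Komlós, Major and Tusnády, 1975);
* a density formula for the root of an estimating equation, with a small added noise (compare Skovgaard, 1990; Portnoy, 2012);
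* transport along a Gaussian interpolation (Otto and Villani, 2000; Bonis, 2020);
* cumulant expansions (Barbour, 1986; Erdős, Krüger and Schröder, 2019).

The main additional task is to control the dependence of the summands on the solution, and the resulting Jacobian.

### A.1 Conventions

Throughout, $T$ is large. We write $x\lesssim y$ if $x\le(\log T)^Cy$ for a constant $C$, and $O^*(y)$ for a term of norm $\lesssim y$. Vectors and arrays carry the maximum norm, matrices carry the induced norm, and $\|\cdot\|_*$ is the dual norm. Put $m=\lceil\log T\rceil$ and $g=\lceil\log^2T\rceil$.

Choose a power of two $N$ such that
$$h=(1-2\epsilon)/N,\qquad \ell=Th\in\big[(\log T)^{\kappa_0},\,2(\log T)^{\kappa_0}\big).$$
Let $\tau_i=\epsilon+ih$ for $0\le i\le N$. The constant $\kappa_0$ will be taken large. **In Sections A.1–A.5, the exponents hidden in $\lesssim$ do not depend on $\kappa_0$.** Hence a quantity $\lesssim\ell^{-1/2}$ can be made smaller than any given negative power of $\log T$.

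Either part of Assumption 2 has two consequences for $j\ne0$. First,
$$\Upsilon_j(u,v)=\mathrm E\big[(u-\mathbf 1\{U_0\le u\})(v-\mathbf 1\{U_j\le v\})\mid x_0,x_j\big]$$
has uniformly bounded derivatives up to order three on $\mathcal T_0^2$. Second, if the sets $\mathcal U_1(x),\mathcal U_2(x)\subset\mathcal T_0$ have Lebesgue measure at most $l_1$ and $l_2$, then
$$\Pr\big(U_0\in\mathcal U_1(x_0),\,U_j\in\mathcal U_2(x_j)\big)\le Cl_1l_2.\tag{A.1}$$

For $j\neq0$, the lag-$j$ covariance of $z_t(\tau)-z_t(\tau')$ is bounded by both $C|\tau-\tau'|^2$ and $C\beta_{\rm mix}(|j|)^{1/2}$. Summing the geometric means and adding lag zero gives
$$\mathrm E|G(1,\tau)-G(1,\tau')|^2\le C|\tau-\tau'|.\tag{A.2}$$
The standard Gaussian modulus bound now applies. For each $x\in[T^{-1/2},1]$, the oscillation of $G$ over distances $x^2$ in $[0,2]\times\mathcal T$ is $\lesssim x$, outside an event of uniformly negligible probability.

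By Assumption 1, $f(Q(\tau|x)|x)$ and $D(\tau)$ are uniformly Lipschitz in $\tau$, and $D(\tau)$ is uniformly positive definite.

### A.2 The estimator as a fixed point

We work with $q$ blocks, so that Theorem 3.1 corresponds to $q=1$. Let $\nu(t)$ be the block containing $t$, let $n_\nu=t_\nu-t_{\nu-1}$, and evaluate $\widehat z_t$ at $\widehat\beta_{\nu(t)}$. Define
$$\widehat W(k,\tau)=\sum_{t\le k}\big[\widehat z_t(\tau)+D(\tau)\{\widehat\beta_{\nu(t)}(\tau)-\beta_0(\tau)\}\big],\qquad k\le T.$$

Let $T^*\in[T,2T)$ be a power of two, and continue the stationary sequence to date $T^*$. Let $H$ be an infinitely differentiable distribution function of a symmetric law on $[-1,1]$. Put
$$\bar x_t=x_t\mathbf 1\{|x_t|\le\log^2T\},\qquad \omega_t(\tau)=f(Q(\tau|x_t)|x_t)D(\tau)^{-1}\bar x_t.$$
For $v\in\mathbb R^p$ with $|v|\le T^{2/3}$, define thresholds and smoothed scores by
$$u_{ti}(v)=\tau_i+\frac{\omega_t(\tau_i)'v}T,\qquad \psi_{ti}(v)=\bar x_t\Big\{u_{ti}(v)-H\Big(\frac{u_{ti}(v)-U_t}h\Big)\Big\}.$$
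Then $\mathrm E[\psi_{ti}(v)\mid x_t]=0$ for every such $v$, and
$$|\nabla\psi_{ti}(v)|\lesssim T^{-1}+\ell^{-1}\mathbf 1\{|U_t-u_{ti}(v)|\le h\}.\tag{A.3}$$

**Lemma A.1.** *There is an event $\mathcal G$, with $\Pr(\mathcal G^c)$ negligible, on which $\bar x_t=x_t$ for $t\le T^*$ and the following bounds hold. They are uniform in $i,j$, in $|v|\le T^{2/3}$, and in intervals $I\subset\{1,\dots,T^*\}$.*

*(i) $|\sum_I\psi_{ti}(v)|\lesssim\sqrt T$ and $|\sum_I\{\psi_{ti}(v)-\psi_{tj}(v)\}|\lesssim\sqrt{\ell|i-j|}$.*

*(ii) $|\sum_I\nabla\psi_{ti}(v)|\lesssim\ell^{-1/2}$.*

*(iii) $\sum_I\mathbf 1\{|U_t-u_{ti}(v)|\le3h\}\lesssim\ell$ and $|\sum_I\{\bar x_t\omega_t(\tau_i)'-\mathrm{Id}\}|\lesssim\sqrt T$.*

*Proof.* Split the dates into runs of length $g$. By Berbee's (1979) coupling, the odd runs equal independent copies outside an event of probability at most $2T\beta_{\rm mix}(g)$, and so do the even runs. Apply Bernstein's inequality to each family. A centered function of $(U_t,x_t)$ with variance at most $\sigma^2$ and bound $M$ then has sum $O^*(\sigma\sqrt T+M)$ over $I$, outside an event of uniformly negligible probability.

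Up to logarithms, the pairs $(\sigma^2,M)$ for the five sums are
$$(1,1),\quad(h|i-j|,1),\quad((T\ell)^{-1},\ell^{-1}),\quad(h,1),\quad(1,1).$$
The first three summands are centered. The fourth has mean $O(h)$, and the fifth has negligible mean. Take a union bound over $i,j,I$ and a net for $v$ of mesh $T^{-3}$, using $4h$ in place of $3h$ on the net. The first two derivatives of $\psi_{ti}$ and $u_{ti}$ are $O^*(1)$, so the bounds extend to all $v$. Assumption 1(ii) handles the truncation. ∎

Consider arrays $w=(w(k,i))$, with $1\le k\le T^*$, $0\le i\le N$ and entries in $\mathbb R^p$. Set $w(0,i)=0$. These arrays form a space of dimension $d\le T^3$. On $\mathcal B=\{\|w\|\le T^{3/5}\}$, define
$$v_{ti}(w)=\frac T{n_\nu}\{w(t_\nu,i)-w(t_{\nu-1},i)\},\qquad\nu=\nu(t),$$
with $v_{ti}=0$ for $t>T$. Then put
$$\xi_t(w)(k,i)=\mathbf 1\{t\le k\}\,\psi_{ti}(v_{ti}(w)),\qquad X=\sum_{t\le T^*}\xi_t.$$
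By Lemma A.1, for $\kappa_0$ large, on $\mathcal G$ we have
$$\|X(w)\|\lesssim\sqrt T,\qquad\Big\|\sum_{t\in I}\nabla\xi_t(w)\Big\|\le\frac1{12}\tag{A.4}$$
for all $w\in\mathcal B$ and all intervals $I$. Thus $X$ has a unique fixed point $W$ in $\mathcal B$. Set $W=0$ off $\mathcal G$. Column $i$ of $X(w)$ depends only on column $i$ of $w$, and we write it as $X_i(w_i)$.

**Lemma A.2.** *On $\mathcal G$, uniformly over $\tau\in\mathcal T$ and $i$ with $|\tau-\tau_i|\le h$,*
$$\max_{k\le T}|\widehat W(k,\tau)-W(k,i)|\lesssim\ell,\qquad\max_\nu\Big|\sum_{t:\,\nu(t)=\nu}\widehat z_t(\tau)\Big|\lesssim\ell.$$

*Proof.* Let $\beta=\beta_0(\tau)+D(\tau)^{-1}v/T$ with $|v|\le\rho_0\sqrt T$. Here $\rho_0$ is a power of $\log T$, chosen below independently of $\kappa_0$. Taylor's formula gives $|F(x_t'\beta|x_t)-u_{ti}(v)|\le2h$ for $\kappa_0$ large.

Take any $\iota_t$ between $\mathbf 1\{y_t<x_t'\beta\}$ and $\mathbf 1\{y_t\le x_t'\beta\}$. It equals $H((u_{ti}(v)-U_t)/h)$ unless $|U_t-u_{ti}(v)|\le3h$. Lemma A.1(iii) therefore gives
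$$\sum_{t\in I}x_t(\tau-\iota_t)=\sum_{t\in I}\psi_{ti}(v)-\frac{|I|}Tv+O^*(\ell).\tag{A.5}$$

Let $I$ be block $\nu$. As the $\iota_t$ vary, the left side runs over the negatives of the subgradients of the QR objective. By Lemma A.1(i), we can choose $\rho_0$ so that its inner product with $D(\tau)^{-1}v$ is negative whenever $|v|=\rho_0\sqrt T$. Convexity then implies that $\widehat v_\nu=TD(\tau)\{\widehat\beta_\nu(\tau)-\beta_0(\tau)\}$ satisfies $|\widehat v_\nu|\le\rho_0\sqrt T$.

At $\widehat v_\nu$, some choice of the $\iota_t$ makes the left side of (A.5) zero. Comparing it with the choice that defines $\widehat z_t$ proves the second claim.

It follows that $v_{ti}$, evaluated at the column $\widehat W(\cdot,\tau)$, equals $\widehat v_{\nu(t)}+O^*(\ell)$. Also, (A.5) gives $\widehat W(k,\tau)=\sum_{t\le k}\psi_{ti}(\widehat v_{\nu(t)})+O^*(\ell)$. By Lemma A.1(ii), this column satisfies the first $T$ rows of $w_i=X_i(w_i)$ up to $O^*(\ell)$. Those rows form a closed system, which is a contraction by (A.4). The first claim follows. ∎

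### A.3 Dyadic coordinates

A function on $\{0,\dots,T^*\}$ that vanishes at zero is a combination of $k/T^*$ and the unit-height tents over dyadic intervals of length at least two. A function on $\{\tau_0,\dots,\tau_N\}$ is a combination of $i/N$, $1-i/N$ and the corresponding tents. A linear coefficient is an endpoint value. A tent coefficient is the midpoint value minus the average of the two end values.

Index these basis functions by $I$ and $J$, respectively, and write $\partial_I,\partial_J$ for the coefficient functionals. We also use $I,J$ for the supporting intervals, which are the whole range for linear functions. Let $|I|$ count dates and let $|J|$ be length in $\tau$.

The products form a basis $e_a$ of the array space, where $a=(I,J,l)$ and $l\le p$ is the component. Put $\mu_a=|I||J|\in[4h,2T]$. Each entry of an array meets $O(\log^2T)$ basis functions, so
$$\|e_a\|\le1,\qquad\Big\|\sum_ac_ae_a\Big\|\lesssim\max_a|c_a|.\tag{A.6}$$
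Covariance matrices and densities will refer to these coordinates. The norm $\|\cdot\|$ continues to refer to array entries.

The functions $\chi_I(t)=\partial_I\mathbf 1\{t\le\cdot\}$ are the constant $1$ and the orthogonal Haar functions with values $\pm1/2$. The $a$-th coefficient of $\xi_t$ is
$$\xi_{ta}=\chi_I(t)\,\partial_J\psi_{t\cdot}^{(l)}.$$

Let $Z(k,i)=\sqrt TG(k/T,\tau_i)$, and let $\Sigma$ be the covariance matrix of its coefficients. The tent coefficients of a Brownian bridge have variances $|J|/4$ and are independent of each other and of the two endpoint values. Those two values have a nonsingular covariance matrix. Assumption 3 therefore gives $\Sigma\succeq\lambda_1\mathrm{diag}(\mu_a)$ for a constant $\lambda_1>0$. For $\gamma\in[0,1]$, put
$$C_\gamma=(1-\gamma^2)\Sigma+\ell\,\mathrm{Id},\qquad\sigma_a^2=\lambda_1(1-\gamma^2)\mu_a+\ell.$$
Then
$$C_\gamma\succeq\mathrm{diag}(\sigma_a^2),\qquad\mu_a/\sigma_a^2\le C/(1-\gamma+T^{-1}).\tag{A.7}$$

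We interpolate between $Z$ and $W$ through the equation
$$w=\gamma X(w)+\zeta,\qquad\zeta\sim N(0,C_\gamma)\text{ independent of the data}.\tag{A.8}$$
Define the norm
$$\|w\|_\circ=\frac{\|w\|}{\sqrt T}+\max_{i\ne j}\frac{\|w_i-w_j\|}{\sqrt{\ell|i-j|}}.$$
By (A.2) and (A.6), $\|\zeta\|_\circ\lesssim1$ outside an event of negligible probability. When this bound and $\mathcal G$ hold, (A.8) has a unique solution in $\mathcal B$. Its columns satisfy
$$w_i-w_j=\gamma\{X_i(w_i)-X_i(w_j)\}+\gamma\{X_i(w_j)-X_j(w_j)\}+\zeta_i-\zeta_j.$$
By (A.4) and Lemma A.1(i), $\|w\|_\circ\le\rho$ for a power $\rho$ of $\log T$ that does not depend on $\kappa_0$ or $\gamma$. Set
$$\mathcal W_0=\{\|w\|_\circ\le\rho\},\qquad\mathcal W=\{\|w\|_\circ\le2\rho\}\subset\mathcal B.$$

For $w\in\mathcal W$ and every value of $x_t$, the thresholds $u_{ti}=u_{ti}(v_{ti}(w))$ satisfy
$$|u_{ti}-\tau_i|\lesssim T^{-1/2},\qquad|(u_{ti}-u_{tj})-(\tau_i-\tau_j)|\lesssim\sqrt{|\tau_i-\tau_j|/T}.\tag{A.9}$$
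In particular, $u_{t,i+1}-u_{ti}\in[h/2,3h/2]$ for $\kappa_0$ large.

In the next lemma $w$ is deterministic, and $b$ denotes a second basis index. Define
$$\Xi_{sa}=\sum_{b:\,\mu_b\ge\mu_a}\|\nabla\xi_{sb}\|_*,\qquad\Delta_{ab}=\sum_{t,s:\,|s-t|\le mg}\mathrm E[\xi_{ta}\xi_{sb}]-\Sigma_{ab}.$$

**Lemma A.3.** *The following hold uniformly in $w\in\mathcal W$ and $a=(I,J,l)$.*

*(i) For every value of $(U_t,x_t)$, $\sum_b|\xi_{tb}|\lesssim1$ and $\sum_b\|\nabla\xi_{tb}\|_*\lesssim\ell^{-1}$.*

*(ii) $\sum_t\mathrm E|\xi_{ta}|\lesssim\mu_a$ and $\sum_t\mathrm E\|\nabla\xi_{ta}\|_*\lesssim1$.*

*(iii) For all $s,t$, $\mathrm E[|\xi_{ta}|\Xi_{sa}]\lesssim\mathbf 1\{t\in I\}/|I|$. This remains true if $\Xi_{sa}$ is computed from an independent observation.*

*(iv) $\sum_{b:\,\mu_b\ge\mu_a}|\Delta_{ab}|\lesssim\sqrt{\ell\mu_a}$.*

*Proof.* (i) The thresholds increase in $i$, so $i\mapsto\psi_{ti}$ has total variation $\lesssim1$. This bounds the sum of the absolute tent coefficients at each level. Each date belongs to $O(\log T)$ intervals $I$, which gives the first bound. For the second, sum (A.3) over $i$. We have $N/T\le1/\ell$, at most five thresholds lie within $h$ of $U_t$, and each grid point enters $O(\log T)$ functionals $\partial_J$.

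(ii) We have
$$|\xi_{ta}|\lesssim\mathbf 1\{t\in I\}\big(|J|+\mathbf 1\{U_t\in\mathcal U_1(x_t)\}\big).\tag{A.10}$$
For a tent, $\mathcal U_1$ is the interval between the two end thresholds of $J$, enlarged by $h$ on each side. Its length is at most $3|J|$. For a linear function, take $\mathcal U_1$ empty. Now take expectations in (A.10) and (A.3).

(iii) The functionals appearing in $\Xi_{sa}$ use only an equally spaced subgrid with spacing $\delta\ge\max\{h,\mu_a/(4T)\}$. Hence
$$\Xi_{sa}\lesssim(T\delta)^{-1}+\ell^{-1}\mathbf 1\{U_s\in\mathcal U_2(x_s)\},$$
where $\mathcal U_2$ is the $h$-neighborhood of the thresholds on that subgrid. It has measure $O(h/\delta)$. For $s\ne t$, (A.1) and (A.10) bound the expectation by $O^*(|J|/(T\delta))=O^*(1/|I|)$. The same bound holds for independent observations. For $s=t$, the set $\mathcal U_1\cap\mathcal U_2$ has measure $O(h+h|J|/\delta)$, which adds only $O^*(1/T)$.

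(iv) Write $b=(I',J',l')$ and suppress the components. Let $\Gamma_{ts}=\mathrm E[\partial_J\psi_{t\cdot}\,\partial_{J'}\psi_{s\cdot}]$. Define $\Gamma^0_{s-t}$ in the same way with $\bar x_t(\tau_i-\mathbf 1\{U_t\le\tau_i\})$ in place of $\psi_{ti}$. Fix the length $|J'|$ and put $\delta_*=|J|\wedge|J'|$. We claim that, summing over $J'$ of that length,
$$\sum_{J'}|\Gamma^0_{s-t}|\lesssim|J|,\qquad\sum_{J'}|\Gamma_{ts}-\Gamma^0_{s-t}|\lesssim|J|\sqrt{\ell/(T\delta_*)}.\tag{A.11}$$
The first bound follows from the arguments for (i) and (ii).

For the second, $\psi_{ti}$ is the average of $\bar x_t(u-\mathbf 1\{U_t\le u\})$ over $u=u_{ti}-hy$, with $y\sim H$. Condition on $x_t,x_s$ and on the two shifts. We must compare $\partial_J\partial_{J'}\Upsilon_{s-t}$ on the original grid with the same expression on two grids satisfying (A.9). Here $\Upsilon_0(u,v)=u\wedge v-uv$. Recall that a tent coefficient is half the difference of the increments over the two halves of its interval.

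Consider first a smooth kernel, namely $\Upsilon_j$ with $j\ne0$, or $uv$. Its increment over a rectangle is the area times the average mixed derivative. By (A.9), the relative change in area is $O^*((T\delta_*)^{-1/2})$, and the average derivative changes by $O^*(T^{-1/2})$. The error is thus $O^*(|J||J'|/\sqrt{T\delta_*})$. The same argument, with fewer derivatives, covers endpoint values. Summing over the $O(1/|J'|)$ choices of $J'$ gives the required bound.

For $u\wedge v$, the coefficient is a combination of lengths of intersections. The intervals involved are halves of $J$ or $J'$, or $(0,\tau_0]$, or $(0,\tau_N]$. Any two are nested or disjoint, and the increasing map $\tau_i\mapsto u_{ti}$ preserves this. Including the shifts, each intersection length changes by $O^*(\sqrt{\delta_*/T}+h)$. It stays zero if the original intervals are more than $4h$ apart. So only $O(|J|/\delta_*)$ choices of $J'$ contribute. Since $h/\delta_*\le\sqrt{\ell/(T\delta_*)}$, (A.11) follows.

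Extend $\chi_{I'}$ by zero outside $\{1,\dots,T^*\}$. Up to a negligible error from truncation and from lags beyond $mg$,
$$\Delta_{ab}=\sum_{|s-t|\le mg}\chi_I(t)\chi_{I'}(s)(\Gamma_{ts}-\Gamma^0_{s-t})+\sum_t\sum_{|j|\le mg}\chi_I(t)\{\chi_{I'}(t+j)-\chi_{I'}(t)\}\Gamma^0_j.$$
Fix one of the $O(\log^2T)$ pairs of lengths with $|I'||J'|\ge\mu_a$, and sum absolute values over $b$ with those lengths. Since $T\delta_*\ge\mu_a/2$, the first term contributes $O^*(\sqrt{\ell\mu_a})$.

The second term involves only dates $t\in I$ within $mg$ of a jump of some $\chi_{I'}$. There are $\lesssim\min\{|I|,1+|I|/|I'|\}$ such dates. Since $|I'|\ge\mu_a$, this term contributes $\lesssim\min\{\mu_a,2\}\le2\sqrt{\mu_a}$. ∎

### A.4 The density of the fixed point

Let $\varphi_\gamma$ be the $N(0,C_\gamma)$ density. Let $\mathcal C$ be the set of smooth maps $Y$ from $\mathcal W$ to the array space with $\sup_{\mathcal W}\|\nabla Y\|\le1/4$. At a point $w$, write $\zeta=w-Y(w)$ and define
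$$P(Y)=\varphi_\gamma(\zeta)\det(\mathrm{Id}-\nabla Y),\qquad A(Y)=(\mathrm{Id}-\nabla Y)^{-1},\qquad\Theta=1\vee\max_a\sigma_a|(C_\gamma^{-1}\zeta)_a|.$$
For $Y\in\mathcal C$, the map $w\mapsto\zeta$ is injective on the convex set $\mathcal W$ and has positive Jacobian. So $P(Y)$ is the density on $\mathcal W$ of the solution of $w=Y(w)+\zeta$. By (A.7), each $\sigma_a(C_\gamma^{-1}\zeta)_a$ has variance at most one under $\varphi_\gamma$. A change of variables gives
$$\int_{\mathcal W}P(Y)\,\Theta^k\,dw\le2d\,k^{k/2},\qquad k\ge1.\tag{A.12}$$
Write $P^{(k)}(Y)[\eta_1,\dots,\eta_k]$ for the derivative of $P$ with respect to $Y$ in the directions $\eta_j$. It is symmetric and multilinear.

**Lemma A.4.** *Let $Y\in\mathcal C$ and $\eta_j=\theta_je_{a_j}$, where the $\theta_j$ are smooth scalar functions. Put $[\eta_j]=|\theta_j|/\sigma_{a_j}+\|\nabla\theta_j\|_*$. For $k\ge1$, the following hold on $\mathcal W$.*

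*(i) $|P^{(k)}[\eta_1,\dots,\eta_k]|\le2P\prod_{j=1}^k(4k\Theta[\eta_j])$.*

*(ii) $P^{(k+1)}[\eta_0,\dots,\eta_k]=-\operatorname{div}\big(PA\sum_{j=0}^k\pi_je_{a_j}\big)$, for smooth scalar functions $\pi_j$ with*
$$|\pi_0|\le2|\theta_0|\prod_{i=1}^k(4k\Theta[\eta_i]),\qquad|\pi_j|\le4|\theta_0|\,\|\nabla\theta_j\|_*\prod_{i\ne0,j}(4k\Theta[\eta_i])\quad(j\ge1).$$
*For $k=1$, $\pi_0=\theta_0\theta_1(C_\gamma^{-1}\zeta)_{a_1}-\theta_0\nabla\theta_1'Ae_{a_1}$.*

*Proof.* Fix $w$. Add $\eta=\sum_{j=1}^k\alpha_j\eta_j$ to $Y$, where the $\alpha_j$ are complex and $|\alpha_j|\le1/(4k\Theta[\eta_j])$. Denote the perturbed quantities by $P_\alpha$ and $A_\alpha$. Then
$$P_\alpha/P=\exp\big(\eta'C_\gamma^{-1}\zeta-\tfrac12\eta'C_\gamma^{-1}\eta\big)\det(\mathrm{Id}-A\nabla\eta).$$
Since $|(C_\gamma^{-1})_{ab}|\le1/(\sigma_a\sigma_b)$, the exponential has modulus at most $e^{9/32}$.

The matrix $\nabla\eta=\sum_j\alpha_je_{a_j}\nabla\theta_j'$ is a sum of rank-one matrices whose norms total at most $1/4$, and $\|A\|\le4/3$. Hence $|\operatorname{tr}(A\nabla\eta)^n|\le3^{-n}$. The series for the log-determinant bounds the modulus of the determinant by $3/2$. Thus $|P_\alpha|\le2P$. Also $\|A_\alpha\|\le2$. Cauchy's estimates give (i), and the same bounds with $4$ in place of $2$ for the derivatives of $PA$.

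The columns of the adjugate of a Jacobian matrix are divergence-free (Piola's identity). Therefore
$$P^{(1)}[\eta_0]=P\{\eta_0'C_\gamma^{-1}\zeta-\operatorname{tr}(A\nabla\eta_0)\}=-\operatorname{div}(PA\eta_0).$$
Apply this identity at $Y+\eta$ for small real $\alpha$. The resolvent identity $A_\alpha=A+A(\nabla\eta)A_\alpha$ gives
$$P_\alpha A_\alpha\eta_0=A\Big\{\theta_0P_\alpha e_{a_0}+\sum_{j=1}^k\alpha_j\theta_0\big(\nabla\theta_j'P_\alpha A_\alpha e_{a_0}\big)e_{a_j}\Big\}.$$
Differentiate once in each $\alpha_j$ at zero and use the Cauchy bounds. This proves (ii). ∎

Define $\mathfrak p_\gamma=\mathrm E[\mathbf 1_{\mathcal G}P(\gamma X)]$ on $\mathcal W$. By the discussion of (A.8), its total mass is at most one, and its mass on $\mathcal W_0$ differs from one negligibly. The Gaussian heat equation gives
$$\partial_\gamma\mathfrak p_\gamma=\mathrm E\,\mathbf 1_{\mathcal G}\Big\{\sum_tP^{(1)}(\gamma X)[\xi_t]-\gamma\sum_{a,b}\Sigma_{ab}P^{(2)}(\gamma X)[e_a,e_b]\Big\}.\tag{A.13}$$

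We expand the first sum in cumulants. For random elements indexed by a set $\mathcal I$ of size $n$, let $\mathbb P_{\mathcal I}$ be their joint law. Define the signed measure
$$\mathbb K_{\mathcal I}=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\bigotimes_{\mathcal I'\in\mathcal P}\mathbb P_{\mathcal I'},$$
where $\mathcal P$ runs over the partitions of $\mathcal I$. It integrates a product of functions to their joint cumulant. So it vanishes if the elements split into two independent groups. For a distinguished index $0$, the moment-cumulant identity reads
$$\mathbb P_{\mathcal I}=\sum_{\mathcal I'\ni0}\mathbb K_{\mathcal I'}\otimes\mathbb P_{\mathcal I\setminus\mathcal I'}.\tag{A.14}$$
Since $\sum_{\mathcal P}|\mathcal P|!\le n^n$, the total variation norm of $\mathbb K_{\mathcal I}$ is at most $n^n$. It is at most $n^n\delta$ if the joint law is within $\delta$, in that norm, of the product of the laws of two groups.

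Let $\mathcal N_t=\{1\le s\le T^*:|s-t|\le mg\}$. In the next lemma, $\mathbb K$ is the cumulant measure of the observations at dates $t,s_1,\dots,s_k$. The notation $\tilde\xi_s$ means $\xi_s$ computed from the corresponding integration variable. The expectation acts only on $\mathcal G$ and $X$.

**Lemma A.5.** *Uniformly in $t$ and $\gamma$, up to an error negligible in $L^1(\mathcal W)$,*
$$\mathrm E\,\mathbf 1_{\mathcal G}P^{(1)}(\gamma X)[\xi_t]=\sum_{k=1}^{m-1}\frac{\gamma^k}{k!}\sum_{s_1,\dots,s_k\in\mathcal N_t}\int\mathrm E\,\mathbf 1_{\mathcal G}P^{(k+1)}(\gamma X)[\tilde\xi_t,\tilde\xi_{s_1},\dots,\tilde\xi_{s_k}]\,d\mathbb K.$$

*Proof.* Let $Y\in\mathcal C$ and $k\le m+1$. For arbitrary values of the observations, Lemmas A.3(i) and A.4(i) and (A.12) give
$$\|P^{(k)}(Y)[\xi_{s_1},\dots,\xi_{s_k}]\|_{L^1}\le4d\,\delta_0^k,\qquad\delta_0\lesssim\ell^{-1/2}.\tag{A.15}$$
Put $n_0=2mg+1$, and take $\kappa_0$ so large that $\delta_0mn_0\le1/\log T$.

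Split $X=X^{\rm in}+X^{\rm out}$, where $X^{\rm in}$ is the sum over $\mathcal N_t$. Let $\mathcal G_t=\{X^{\rm out}\in\mathcal C\}$, an event determined by the observations outside $\mathcal N_t$. By (A.4), on $\mathcal G$ the segment from $X^{\rm out}$ to $X$ lies in $\mathcal C$. In particular $\mathcal G\subset\mathcal G_t$.

Taylor expansion on $\mathcal G$ to order $m-1$ has remainder at most $4d(\delta_0n_0)^m$, which is negligible. By (A.15), we may then replace $\mathbf 1_{\mathcal G}$ with $\mathbf 1_{\mathcal G_t}$ at negligible cost. The left side becomes
$$\sum_{n=0}^{m-1}\frac{\gamma^n}{n!}\sum_{s_1,\dots,s_n\in\mathcal N_t}\mathrm E\,\mathbf 1_{\mathcal G_t}P^{(n+1)}(\gamma X^{\rm out})[\xi_t,\xi_{s_1},\dots,\xi_{s_n}].$$
Apply (A.14) to the observations at $t,s_1,\dots,s_n$ and to one further element, consisting of all observations outside $\mathcal N_t$. The distinguished index is the first.

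Suppose $\mathcal I'$ contains the outside element. One of the $m$ shells $\{s:(i-1)g<|s-t|\le ig\}$ contains none of $s_1,\dots,s_n$. The joint law of the data inside and beyond this shell is within $6\beta_{\rm mix}(g)$ of the product law. Hence $\mathbb K_{\mathcal I'}$ has norm at most $6(m+1)^{m+1}\beta_{\rm mix}(g)$. There are at most $2^m$ such subsets. Since $g\ge\log^2T$, (A.15) shows that all these terms together are negligible.

Group the remaining terms by $k=|\mathcal I'|-1$. By symmetry, the $\binom nk$ subsets of a given size contribute equally. Their total is
$$\sum_{k=0}^{m-1}\frac{\gamma^k}{k!}\sum_{s_1,\dots,s_k}\int\sum_{j=0}^{m-1-k}\frac{\gamma^j}{j!}\,\mathrm E\,\mathbf 1_{\mathcal G_t}P^{(k+1+j)}(\gamma X^{\rm out})[\tilde\xi_t,\tilde\xi_{s_1},\dots,\tilde\xi_{s_k},X^{\rm in},\dots,X^{\rm in}]\,d\mathbb K.$$
Restore $\mathbf 1_{\mathcal G}$, again at negligible cost. The inner sum is then the Taylor polynomial of the integrand in the statement. By (A.15), the remainders for each $k$ total at most $4d\,\delta_0^{m+1}n_0^mm^m$, which is negligible. The term $k=0$ vanishes because $\mathrm E\xi_t(w)=0$ for every $w$. ∎

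### A.5 Transport and the coupling

**Lemma A.6.** *There is a constant $C$ such that, with $\Psi_\gamma=(\log T)^C\sqrt\ell/(1-\gamma+T^{-1})$,*
$$\partial_\gamma\mathfrak p_\gamma=-\operatorname{div}\mathcal J_\gamma+\mathcal R_\gamma.$$
*Here $\mathcal J_\gamma$ is a smooth vector field, and both $\int_{\mathcal W}|\mathcal R_\gamma|$ and $\int_{\mathcal W}(\|\mathcal J_\gamma\|-\Psi_\gamma\mathfrak p_\gamma)_+$ are negligible, uniformly in $\gamma$.*

*Proof.* Substitute Lemma A.5 in (A.13) and expand each $\tilde\xi_s$ in the basis. Apply Lemma A.4(ii) to every resulting term, including the terms $P^{(2)}[e_a,e_b]$. **In each term, give the role of $\eta_0$ to the first factor whose index has the smallest $\mu$.** This yields the stated decomposition with
$$\mathcal J_\gamma=\mathrm E\Big[\mathbf 1_{\mathcal G}\,P(\gamma X)A(\gamma X)\sum_ac_ae_a\Big],$$
where $c_a$ collects all the scalars multiplying $e_a$.

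To bound $c_a$, we may dominate $|\mathbb K|$ by the product measures in its definition. Under each of them, two observations either have their true joint law or are independent. Fixing one date leaves at most $(4mg+1)^k$ choices for the others. Since $k<m$, all counting factors at order $k$ are at most $(\log T)^{Ck}$. There are three kinds of contribution.

*Terms $\pi_0$ with $k=1$.* The parts without a gradient combine with the Gaussian terms of (A.13) before absolute values are taken. Their sum is bounded by
$$2\sum_{b:\,\mu_b\ge\mu_a}|\Delta_{ab}|\,|(C_\gamma^{-1}\zeta)_b|\lesssim\Theta\sqrt{\ell\mu_a}/\sigma_a,$$
by Lemma A.3(iv) and $\sigma_b\ge\sigma_a$. The parts with a gradient total $O^*(1)$, by Lemma A.3(iii).

*Terms $\pi_0$ with $k\ge2$.* Every other factor has $\mu_b\ge\mu_a$. Summing over its index gives
$$\sum_{b:\,\mu_b\ge\mu_a}[\xi_{sb}e_b]\lesssim\sigma_a^{-1}+\Xi_{sa}\lesssim\ell^{-1/2}.$$
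Use the last bound for all but two of these factors. The product of the remaining two is $\lesssim\sigma_a^{-2}+\Xi_{sa}+\Xi_{s'a}$. Multiply by the coefficient $|\xi_{ta}|$ of the selected factor, integrate, and sum over its date $t$. Lemma A.3(ii)–(iii) gives the bound
$$(\Theta\log^CT)^k\,\ell^{-(k-2)/2}\,(1+\mu_a/\sigma_a^2).$$

*Terms $\pi_j$ with $j\ge1$.* Here $a$ is the index of the differentiated factor. Sum over all other indices using Lemma A.3(i), and then use $\sum_t\mathrm E\|\nabla\xi_{ta}\|_*\lesssim1$. The contribution is at most $(\Theta\log^CT)^k\ell^{-(k-1)/2}$.

Take $\kappa_0$ so large that $\sqrt\ell\ge(\log T)^{C+1}$ for the constant $C$ in these bounds. Sum over $k<m$ and use (A.6) and (A.7). With a suitable constant in the definition of $\Psi_\gamma$,
$$\Big\|A\sum_ac_ae_a\Big\|\le\Psi_\gamma\{1+(\Theta/\log T)^m\}.$$
By (A.12), $\int P\,(\Theta/\log T)^m\le2d(\sqrt m/\log T)^m$, which is negligible. Since $\Psi_\gamma\le T^2$, the lemma follows. ∎

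**Proof of Theorems 3.1 and 3.2.** Let $\mathcal F$ be a nonempty closed set of arrays, and let $\mathcal F^r$ be its closed $r$-neighborhood. Choose a smooth nonincreasing function $\varsigma$ equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. Put
$$r_\gamma=\int_\gamma^1\Psi_u\,du,\qquad\chi(w)=\min\{1,(2-\|w\|_\circ/\rho)_+\},\qquad\Omega_\gamma(w)=\chi(w)\,\varsigma\big(\operatorname{dist}(w,\mathcal F)-r_\gamma\big).$$
The function $\Omega_\gamma$ is Lipschitz and vanishes on the boundary of $\mathcal W$. Both $\chi$ and the distance function are $1$-Lipschitz for $\|\cdot\|$. Lemma A.6 and integration by parts give
$$\frac d{d\gamma}\int\Omega_\gamma\mathfrak p_\gamma\le\int\chi\,|\varsigma'|\,(\|\mathcal J_\gamma\|-\Psi_\gamma\mathfrak p_\gamma)_++\int_{\mathcal W\setminus\mathcal W_0}\|\mathcal J_\gamma\|+\int|\mathcal R_\gamma|.$$
Each term is negligible, uniformly in $\gamma$ and $\mathcal F$. Integrating over $\gamma$ and using $\mathfrak p_0\le\varphi_0$, we obtain
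$$\int_{\mathcal F\cap\mathcal W_0}\mathfrak p_1\le\int_{\mathcal F^{r_0+1}}\varphi_0+\text{negligible},\qquad r_0\lesssim\sqrt\ell.\tag{A.16}$$

Let $\zeta\sim N(0,\ell\,\mathrm{Id})$ be independent of $Z$ and the data. By (A.6), $\|\zeta\|\lesssim\sqrt\ell$ outside an event of negligible probability. The density of $Z+\zeta$ is $\varphi_0$. By (A.4), the solution of (A.8) at $\gamma=1$ is within $2\|\zeta\|$ of $W$. Applying (A.16) to a neighborhood of $\mathcal F$ therefore gives a number $r\lesssim\sqrt\ell$ and a negligible $\delta$ such that
$$\Pr(W\in\mathcal F)\le\Pr(Z\in\mathcal F^r)+\delta\quad\text{for all closed }\mathcal F.$$
By Strassen's (1965) theorem, this inequality implies a coupling with $\Pr(\|W-Z\|>r)\le\delta$. Given the data, draw $Z$ from its conditional law in that coupling, and then draw $G$ given $Z$.

Lemma A.2 and the modulus bound following (A.2) now show that, outside an event of negligible probability,
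$$\sup_{r\in[0,1],\,\tau\in\mathcal T}\big|\widehat W([rT],\tau)-\sqrt TG(r,\tau)\big|\lesssim\ell.$$
By Lemma A.2, the increment of $\widehat W$ over block $\nu$ is $n_\nu D(\tau)\{\widehat\beta_\nu(\tau)-\beta_0(\tau)\}+O^*(\ell)$. Since $n_\nu=T/q+O(1)$ and $\ell\le2(\log T)^{\kappa_0}$, Theorem 3.2 follows. For $q=1$ we also have
$$\sqrt T\,\widehat S(k/T,\tau)=\widehat W(k,\tau)-(k/T)\widehat W(T,\tau)+O^*(\ell),$$
which completes Theorem 3.1. ∎

### A.6 Proofs for Section 4

The constant $\kappa_0$ is now fixed and is absorbed in $\lesssim$. Inequalities between functions are required to hold on all of $\mathcal T$.

**Lemma A.7.** *For every continuous function $w$ on $\mathcal T$ and every $\delta>0$,*
$$\Pr(|V|\le w+\delta)-\Pr(|V|\le w-\delta)\le C\delta,$$
*where $C$ does not depend on $w$.*

*Proof.* By Assumption 3, $G(1,\cdot)$ is distributed as $\sqrt\lambda$ times a $p$-dimensional Brownian bridge plus an independent Gaussian process. The function $D(\tau)R'/(RR')$ is Lipschitz, so it extends to an element of the Cameron–Martin space of the bridge. Adding $\delta$ times this function to $G(1,\cdot)$ adds the constant $\delta$ to $V$. By the Cameron–Martin formula, the laws of $V$ and $V+\delta$ differ by at most $C\delta$ in total variation. Thus $\Pr(V\le w+\delta)-\Pr(V\le w-\delta)\le C\delta$. The same holds for $-V$, and a union bound finishes the proof. ∎

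**Proof of Proposition 4.1.** We may assume $\delta_T\le1/\log T$, since otherwise the claim is trivial. Extend $\widehat S(\cdot,\tau)$ outside $[0,1]$ by its end values. The Bartlett estimator and the series projections satisfy
$$\widehat\Lambda=\frac1b\int_{-b}^1\{\widehat S(r+b)-\widehat S(r)\}\{\widehat S(r+b)-\widehat S(r)\}'\,dr,\qquad\Phi_k=\phi_k(1)\widehat S(1)-\int_0^1\widehat S(r)\,d\phi_k(r).$$
In both cases $\widehat s(\tau)$ is a seminorm of the path $R\widehat D(\tau)^{-1}\widehat S(\cdot,\tau)$, Lipschitz for the supremum norm.

By Theorem 3.1 and (1), $\widehat s-s$ and $\sqrt TR(\widehat\beta-\beta_0)-V$ are uniformly $O^*(\delta_T)$, outside an event of probability $O(\delta_T)$. The process $s$ is a function of $\widetilde G$, so it is independent of $V$. Condition on $s$ and apply Lemma A.7 with $w=cs$. ∎

**Proof of Theorem 4.1.** Put $\widehat V_0=\sqrt TR(\check\beta-\beta_0)$, and set $\delta_T=T^{-1/2}$ for the block method. There are independent copies $V_0,\dots,V_{K+L}$ of $V$ and a number $\delta$, with $\delta_T\le\delta\lesssim\delta_T$, such that
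$$\max_k\sup_\tau|\widehat V_k-V_k|\le\delta\tag{A.17}$$
outside an event of probability $O(\delta)$. For the block method, this follows from Theorem 3.2 and the orthogonality of the discrete cosine transform. For the series method it follows as in Proposition 4.1, because $1,\phi_1,\phi_2,\dots$ are orthonormal.

Let $s=(K^{-1}\sum_{k=1}^KV_k^2)^{1/2}$. Let $\underline s$ be its minimum and $\tau^*$ its smallest minimizer. For $x\in[T^{-1/2},1]$, cover $\mathcal T$ by a grid of mesh $x^2$. Outside an event of negligible probability, $\underline s\le x$ forces $V_1,\dots,V_K$ to be $O^*(x)$ at a common grid point. Their variances are bounded away from zero, so
$$\Pr(\underline s\le x)\lesssim x^{K-2}\le x.\tag{A.18}$$
In particular, $\underline s>0$ almost surely.

Given $s$, the variables $M_k=\sup_\tau|V_k|/s$, for $k=0$ and $K<k\le K+L$, are independent and identically distributed. They have no atoms, by Lemma A.7. Let $c$ be the $n$-th smallest of those with $k>K$. The rank of $M_0$ is uniform, so
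$$\Pr(|V_0|\le cs)=n/(L+1).\tag{A.19}$$

It remains to compare the sample band with this one. Define
$$\eta_1=\delta/\underline s,\qquad\eta_2=\max_{k>K}\frac\delta{|V_k(\tau^*)|},\qquad\eta=4(\eta_1+\eta_2).$$
Suppose (A.17) holds and $\eta\le1/2$. Then $|\widehat s/s-1|\le\eta_1$. Since $M_k\underline s\ge|V_k(\tau^*)|$, the supremum of $|\widehat V_k|/s$ differs from $M_k$ by at most $\eta_2M_k$ for $k>K$. Order statistics preserve these relative bounds, and so
$$(1-\eta)cs\le\widehat c\,\widehat s\le(1+\eta)cs.$$
Outside an event of negligible probability, $\sup|V_0|\le\log T$. With $\delta'=2\delta+2\eta\log T$, we then have
$$|V_0|\le cs-\delta'\ \Longrightarrow\ |\widehat V_0|\le\widehat c\,\widehat s\ \Longrightarrow\ |V_0|\le cs+\delta'.$$
The quantities $c,s,\eta$ are independent of $V_0$. By Lemma A.7 and (A.19), the coverage error is $\lesssim\delta+\mathrm E\min(1,\eta)$. This bound includes the event $\eta>1/2$.

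For $k>K$, $V_k$ is independent of $\tau^*$, so $\Pr(|V_k(\tau^*)|\le x)\le Cx$. Together with (A.18), this gives
$$\mathrm E\min(1,\eta)\lesssim\int_0^1\min(1,\delta/u)\,du\lesssim\delta.\qquad∎$$

## References

Barbour, A. D. (1986). Asymptotic expansions based on smooth functions in the central limit theorem. *Probability Theory and Related Fields* 72.

Berbee, H. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum.

Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probability Theory and Related Fields* 178.

Chen, K., Galvao, A. F., Rho, S., Vogelsang, T. J. and Yoon, J. (2026). Fixed-smoothing uniform inference for quantile regression. arXiv:2609.05883.

Csörgő, M. and Révész, P. (1978). Strong approximations of the quantile process. *Annals of Statistics* 6.

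Dedecker, J., Merlevède, F. and Rio, E. (2014). Strong approximation of the empirical distribution function for absolutely regular sequences in $\mathbb R^d$. *Electronic Journal of Probability* 19.

Diquigiovanni, J., Fontana, M. and Vantini, S. (2022). Conformal prediction bands for multivariate functional data. *Journal of Multivariate Analysis* 189.

Dwass, M. (1957). Modified randomization tests for nonparametric hypotheses. *Annals of Mathematical Statistics* 28.

Erdős, L., Krüger, T. and Schröder, D. (2019). Random matrices with slow correlation decay. *Forum of Mathematics, Sigma* 7.

Galvao, A. F. and Yoon, J. (2024). HAC covariance matrix estimation in quantile regression. *Journal of the American Statistical Association* 119.

Hoga, Y. and Schulz, C. (2025). Self-normalized inference in (quantile, expected shortfall) regressions for time series. Working paper.

Hwang, J. and Valdés, G. (2025). HAR inference for quantile regression in time series. Working paper.

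Ibragimov, R. and Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference. *Journal of Business & Economic Statistics* 28.

Jansson, M. (2004). The error in rejection probability of simple autocorrelation robust tests. *Econometrica* 72.

Kiefer, J. (1967). On Bahadur's representation of sample quantiles. *Annals of Mathematical Statistics* 38.

Kiefer, N. M. and Vogelsang, T. J. (2005). A new asymptotic theory for heteroskedasticity-autocorrelation robust tests. *Econometric Theory* 21.

Koenker, R. and Xiao, Z. (2002). Inference on the quantile regression process. *Econometrica* 70.

Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's and the sample DF. I. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 32.

Lahiri, S. N. and Sun, S. (2009). A Berry–Esseen theorem for sample quantiles under weak dependence. *Annals of Applied Probability* 19.

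Li, X., Lei, Q. and Wu, W. B. (2026). Directional bias in quantile SGD and score-inversion inference under dependence. arXiv:2611.28367.

Montiel Olea, J. L. and Plagborg-Møller, M. (2019). Simultaneous confidence bands: Theory, implementation, and an application to SVARs. *Journal of Applied Econometrics* 34.

Müller, U. K. (2007). A theory of robust long-run variance estimation. *Journal of Econometrics* 141.

Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis* 173.

Portnoy, S. (2012). Nearly root-n approximation for regression quantile processes. *Annals of Statistics* 40.

Skovgaard, I. M. (1990). On the density of minimum contrast estimators. *Annals of Statistics* 18.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36.

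Sun, Y., Phillips, P. C. B. and Jin, S. (2008). Optimal bandwidth selection in heteroskedasticity-autocorrelation robust testing. *Econometrica* 76.

Zhang, Y. and Shao, X. (2025). Hypothesis testing for a functional parameter via self-normalization. *Journal of the American Statistical Association*. arXiv:2606.00887.
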